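# Collaborative Prediction with Side Information: Competing with Bayes without Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who pools reports from untrusted users must pay to discover which of them are worth listening to. Christiano asked whether side information, such as a social graph, can reduce this cost. Given a prior $\mu$ over sets of users, a Bayesian learner guarantees every set $H$ regret $O(\sqrt{T(\log M+\log 1/\mu(H))})$ against $M$ experts. But running that learner requires solving a counting problem which is believed to be intractable even for the Ising model.

We achieve the same bound in polynomial time, up to a constant factor, for every ferromagnetic Ising prior with arbitrary weights and fields. The result extends to every prior whose energy is a sum of submodular terms of bounded arity. For an arbitrary submodular energy on $N$ users, given only by an oracle, we lose a factor $O(\sqrt{\log N})$. We also classify every finite family of local interactions over any finite set of user types. Either the Bayesian bound can be matched efficiently up to a constant, or, assuming one-way functions, no efficient algorithm comes within a factor $N^{1/2-\varepsilon}$ of it.

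## 1 Introduction

In collaborative prediction with expert advice, $N$ users consult the same $M$ experts and publish their experiences. Some users lie, and others have unusual tastes. Christiano [1] gave an efficient algorithm under which every set of honest users has total regret $O(\sqrt{T(\log M+N)})$ over $T$ rounds. The term $N$ is the number of bits needed to name the set.

Real systems know a great deal about their users. Friends tend to be honest together, and honest users rarely vouch for fake accounts. With this information the honest set may have a far shorter description, and [1] poses the problem of exploiting it.

The natural target is easy to state. Express the side information as a prior $\mu$, and create a specialist [3] for each expert $x$ and set $H$, with weight $\mu(H)/M$. This replaces $N$ by $\log 1/\mu(H)$, but it requires posterior marginals. Even if the prior is a ferromagnetic Ising model with no fields, the data introduce fields of both signs. Approximating such partition functions is as hard as approximately counting independent sets in bipartite graphs (#BIS) [4].

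We show that the Bayesian guarantee can be had without the Bayesian computation. Our algorithm only ever minimizes submodular functions.

There are two main ideas. First, we follow a perturbed leader whose noise lives on the edges of a spanning tree of the users. This is stable for *every* tree, with no dependence on its depth. Second, submodularity guarantees a good tree. If the likely sets crossed every tree many times, we could recombine them into more likely sets than a probability distribution has room for.

### 1.1 Our model

Let $\mathcal U$ be the set of users and $\mathcal X$ the set of experts. We assume $N,M\ge2$ and a known horizon $T\geq3$. In round $t$ a user $u_t$ arrives, the algorithm picks a distribution $p_t$ over experts, and the user reports losses $\ell_t\in[-1,1]^{\mathcal X}$. Users and losses may be chosen adaptively. Write $\ell_t(p_t)=\sum_xp_t(x)\ell_t(x)$ and

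$$r_t(x)=\ell_t(p_t)-\ell_t(x),\qquad R(H,x)=\sum_{t:u_t\in H}r_t(x),\qquad V(H,x)=\sum_{t:u_t\in H}r_t(x)^2.$$

If the users in $H$ report honestly, $R(H,x)$ is their regret against $x$.

A prior has the form $\mu(H)=e^{-f(H)}/Z$ for an *energy* $f:2^{\mathcal U}\to\mathbb R$. The *cost* of $H$ is

$$c(H)=\ln\frac1{\mu(H)}=f(H)+\ln Z.$$

A function $\phi$ is submodular if $\phi(A\cup B)+\phi(A\cap B)\le\phi(A)+\phi(B)$. For $k\ge2$, we call $\mu$ *attractive with arity $k$* if $f$ is a sum of submodular functions, each depending on at most $k$ users. Every log-supermodular prior with full support qualifies with $k=N$.

Our algorithms receive $k$ and an oracle for $f$. They need neither $Z$ nor the decomposition. *Efficient* means time polynomial in $N,M,T$ and $\log(1/\delta)$, where $\delta$ is the failure probability.

**Theorem 1.** *There is an efficient algorithm which, for any attractive prior with arity $k$, guarantees with probability $1-\delta$ that for all $H\subseteq\mathcal U$ and $x\in\mathcal X$,*

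$$R(H,x)\le O\Big(\sqrt{T\big(\log M+c(H)\log k\big)}\Big).$$

The implied constant is universal, and we do not assume that $H$ was drawn from $\mu$. Three examples, all with $k=2$, illustrate the bound.

- The uniform prior gives the bound $O(\sqrt{T(\log M+N)})$ of [1].
- Let $f(H)$ be the weight of the friendships leaving $H$, plus an arbitrary score for each member of $H$. This is the general ferromagnetic Ising model, and we match the Bayesian bound on every graph and at every temperature.
- Suppose users vouch for each other, and call $H$ *closed* if its members vouch only for members. Charging energy $N$ for each violation gives every closed set regret $O(\sqrt{T(\log M+\log C)})$, where $C$ is the number of closed sets. Approximating $C$ is itself #BIS-hard [5].

Dishonest users can make $T$ very large. For an extra polylogarithmic factor we can remove almost all dependence on their rounds.

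**Theorem 2.** *In the same setting, another efficient algorithm guarantees with probability $1-\delta$ that for all $H$ and $x$,*

$$R(H,x)\le O\big(\sqrt{V(H,x)\,A}+A\big),\qquad A=\log M+\log\log T+(1+c(H))\log k\,\log^{3/2}N.$$

Finally we determine which kinds of side information can be used. Give each user a hidden type in a fixed finite set $Q$, describing their honesty or their tastes. Fix a finite family $\Gamma$ of rational-valued functions on tuples of types. A *$\Gamma$-energy* $F$ is a sum of arbitrary rational single-user terms and nonnegative rational multiples of members of $\Gamma$, applied to tuples of users. It is given explicitly, and defines a prior $\mu(s)\propto e^{-F(s)}$ on assignments $s\in Q^{\mathcal U}$.

Call $\Gamma$ *orderable* if, for some total order on $Q$, every $\phi\in\Gamma$ satisfies $\phi(s\vee s')+\phi(s\wedge s')\le\phi(s)+\phi(s')$. Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

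**Theorem 3.**

*(a) If $\Gamma$ is orderable, an efficient algorithm guarantees for every $\Gamma$-energy, with probability $1-\delta$, that for all assignments $s$, types $a$ and experts $x$,*

$$R(s^{-1}(a),x)\le O_\Gamma\Big(\sqrt{T\big(\log M+\ln 1/\mu(s)\big)}\Big).$$

*(b) Suppose $\Gamma$ is not orderable and one-way functions exist. Then for every $\varepsilon\in(0,1)$, even with $M=2$, no polynomial-time algorithm guarantees for every $\Gamma$-energy, with probability $2/3$, that for all $s,a,x$,*

$$R(s^{-1}(a),x)\le\sqrt{T\,N^{1-\varepsilon}\big(1+\ln1/\mu(s)\big)}.$$

Ignoring the prior already gives $O(\sqrt{TN})$ when $M=2$, so the exponent in (b) is optimal. Minimizing $\Gamma$-energies takes polynomial time when $\Gamma$ is orderable and is NP-hard otherwise [6, 7]. Thus we can compete with Bayes for exactly those families in which we can find the most likely assignment.

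### 1.2 Related work

**Collaborative prediction.** We use the reduction from [1], in which each expert learns which users to advise, together with its quadratic penalty and its grid of learning rates. Christiano's thesis [2] obtains improved bounds when few edges of a graph join honest users to manipulators. As far as we know, no earlier efficient algorithm matches the Bayesian bound for general Ising priors.

**Online graph labeling** has long used spanning trees. Herbster, Lever and Pontil [8] linearize a tree and build a shallow tree above it, a device we borrow in Section 2.4. Cesa-Bianchi et al. [9] obtain mistake bounds in terms of resistance-weighted cuts. Herbster, Pasteris and Ghosh [10] give an efficient substitute for intractable Ising marginals at zero temperature. These results concern undirected graphs without fields. Our tree carries only noise, so it need not be a subgraph of anything, and the whole prior stays in the objective.

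**Approximate inference.** Jerrum and Sinclair [11] approximate the ferromagnetic Ising partition function when all fields have the same sign. For general submodular energies, variational methods and perturbed maximization give upper bounds on $\ln Z$ [12, 13, 14]. Independent noise on the users is too expensive for our purposes. If only $\emptyset$ and $\mathcal U$ are plausible, it overestimates $\ln Z$ by $\Theta(\sqrt N)$.

**Perturbed leaders and crossing numbers.** Following the perturbed leader [15] has been analyzed with Laplace noise on contexts [16], with shared noise [17], and through differential privacy [18]. The privacy argument loses a factor equal to the depth of our tree, which Lemma 1 avoids. Spanning trees with low crossing number are due to Chazelle and Welzl [19]. Our two-copy induction in Lemma 6 adapts Razborov's argument that submodular complexity measures are small [20].

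## 2 Our algorithm

### 2.1 Background: three subroutines

We use the following standard facts.

1. A submodular function given by an oracle can be minimized in polynomial time. The same holds over the down-sets of a given partial order [21].
2. With $J$ actions, $K$ rounds and losses in $[0,n]$, exponential weights with a suitable fixed rate has regret at most $n\sqrt{K\ln J}$ on every loss sequence [22, Theorem 2.2].
3. A spanning tree $\tau$ with probability proportional to the product of its positive edge weights can be sampled in polynomial time, by the matrix-tree theorem. For every edge set $E$ it satisfies $\Pr[E\subseteq\tau]\le\prod_{e\in E}\Pr[e\in\tau]$ [23, Chapter 4].

We describe the algorithms using exact real arithmetic, and comment on precision in Section 2.5.

### 2.2 Basic algorithm

Add two dummy vertices to form $\mathcal U^+=\mathcal U\cup\{\bot,\top\}$, and put $n=N+2$. Extend every indicator $1_H$ by $1_H(\bot)=0$ and $1_H(\top)=1$. We say $H$ *separates* two vertices if $1_H$ differs on them. For a spanning tree $\tau$ on $\mathcal U^+$, let $\chi_\tau(H)$ count the edges whose ends $H$ separates.

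Root $\tau$ at $\bot$. Its *tree noise* is

$$\gamma(H)=\sum_{v\ne\bot}g_v\big(1_H(v)-1_H(\operatorname{parent}(v))\big),$$

where the $g_v$ are independent with density $\frac12e^{-|g|}$.

Fix a distribution over trees and a parameter $L>0$. For $\theta\in\mathbb R^{\mathcal U}$, the *score* of $H$ is $\theta(H)+\gamma(H)-Lc(H)$, where $\theta(H)=\sum_{u\in H}\theta_u$. The *leader* is the set with the highest score. It is almost surely unique, because distinct sets give distinct coefficient vectors to the $g_v$. It does not depend on $Z$, and can be found by submodular minimization.

Let $\Phi(\theta)$ be the expected maximum score and $z_u(\theta)$ the probability that the leader contains $u$. Since $\mathbb E\gamma(H)=0$,

$$\Phi(\theta)\ge\theta(H)-Lc(H)\quad\text{for every }H.\tag{1}$$

Differentiating the maximum along the coordinate vector $e_u$ gives

$$\Phi(\theta+ae_u)-\Phi(\theta)=\int_0^az_u(\theta+be_u)\,db.\tag{2}$$

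**Algorithm 1.** For each expert $x$ and integer $0\le j\le\log_2\sqrt T$, initialize

$$\eta_j=\frac{2^j}{8\sqrt T},\qquad w^{x,j}=\frac1{M(j+1)(j+2)},\qquad\theta^{x,j}=0.$$

In round $t$:

1. Estimate each $z_t^{x,j}=z_{u_t}(\theta^{x,j})$ by its frequency $\hat z_t^{x,j}$ among $O(T^2\log(MT/\delta))$ fresh draws of $(\tau,g)$.
2. Play $p_t(x)\propto\sum_j\eta_jw^{x,j}\hat z_t^{x,j}$, or play arbitrarily if all of these vanish.
3. Multiply $w^{x,j}$ by $1+\eta_j\hat z_t^{x,j}r_t(x)$.
4. Add $\eta_jr_t(x)$ to coordinate $u_t$ of $\theta^{x,j}$.

The coins in step 1 may be public once $u_t$ has arrived. By Hoeffding's inequality, with probability $1-\delta$ every estimate has error at most $1/T$. We assume this event from now on. Note that $|\eta_jr_t(x)|\le1/4$.

Our first lemma shows that the leader is stable, whatever the shape of the tree.

**Lemma 1.** *With the same noise, the leaders at $\theta$ and $\theta+ae_u$ differ with probability at most $2|a|$. This remains true if the maximum is restricted to any fixed nonempty family of sets.*

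*Proof.* By symmetry take $a>0$, and condition on the tree. Let $u=v_0,v_1,\ldots,\bot$ be the path to the root. Write $\sigma_i(H)=1_H(v_i)-1_H(v_{i+1})$ for the coefficient of $g_{v_i}$ in the score. The *first crossing* of $H$ is the least $i$ with $\sigma_i(H)\ne0$, or $\infty$ if there is none.

Let $H$ and $H'$ be the leaders at $\theta$ and $\theta+ae_u$. If they differ, then $u\notin H$ and $u\in H'$, and in each of the two objectives their scores are within $a$ of each other. Let $i$ be the smaller of their first crossings. It is finite because $1_{H'}(\bot)=0$. We have $1_H(v_i)=0$ and $1_{H'}(v_i)=1$, so $\sigma_i(H)\le0\le\sigma_i(H')$. At least one of these is nonzero, so

$$\sigma_i(H')-\sigma_i(H)\ge1.\tag{3}$$

Consider the case that $i$ is the first crossing of $H$. Let $E_i$ be the event that the leader at $\theta$ omits $u$ and has first crossing $i$. Condition on all of the noise except $g=g_{v_i}$. On $E_i$ the leader's score has slope $-1$ in $g$, the smallest slope possible, so it remains the leader when $g$ decreases. Up to a null set, $E_i$ is therefore empty or of the form $\{g<b\}$, with the same leader throughout.

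In our case, (3) shows that $H'$ overtakes $H$ if $g$ increases by more than $a$. Hence $b$ is finite and $b-a\le g<b$. The Laplace density satisfies

$$\Pr[b-a\le g<b]\le(1-e^{-a})\Pr[g<b]\le a\Pr[g<b].$$

So this case, with index $i$, has probability at most $a\Pr[E_i]$. The events $E_i$ are disjoint, so the total over $i$ is at most $a$.

The case that $i$ is the first crossing of $H'$ is symmetric. Use the disjoint events that the leader at $\theta+ae_u$ contains $u$ and has first crossing $i$. That leader has slope $+1$, the event has the form $\{g>b\}$, and (3) forces $b<g\le b+a$. This contributes at most another $a$. ∎

Our second lemma is the usual guarantee for specialists.

**Lemma 2.** *For every $x$ and $j$,*

$$\sum_t\ln\big(1+\eta_jz_t^{x,j}r_t(x)\big)\le B_j:=\ln M+2\ln(j+2)+1.$$

*Proof.* Since $\sum_xp_t(x)r_t(x)=0$, step 3 preserves the total weight, which starts at most $1$. All weights stay positive, so each ends at most $1$. Taking logarithms gives the bound $B_j-1$ with $\hat z$ in place of $z$. Replacing $\hat z$ by $z$ changes each summand by at most $1/T$. ∎

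**Lemma 3.** *If $\Phi(0)\le1$, Algorithm 1 satisfies $R(H,x)\le O(\sqrt{T(\log M+Lc(H))})$ for all $H$ and $x$.*

*Proof.* Fix $x$ and $j$, and drop them from the notation. Lemma 1 and (2) give

$$\Phi(\theta+ae_u)\le\Phi(\theta)+az_u(\theta)+a^2.\tag{4}$$

Summing over rounds and applying (1),

$$\eta R(H,x)-Lc(H)\le1+\eta\sum_tz_tr_t+4\eta^2T.$$

Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, Lemma 2 gives $\eta\sum_tz_tr_t\le B_j+4\eta^2T$. Writing $A=Lc(H)+\ln M+2$, we obtain

$$R(H,x)\le\frac{A+2\ln(j+2)}{\eta_j}+8\eta_jT.$$

If $A\le T$, choose $j$ with $\sqrt A/2<2^j\le\sqrt A$. Otherwise $R(H,x)\le2T\le2\sqrt{TA}$. ∎

### 2.3 Improving the algorithm: learning the tree

It remains to choose the trees so that $\Phi(0)\le1$ for a small value of $L$. The key is the following structural theorem, proved in Appendix A. Put

$$\rho=\big(18\ln(k+2)\big)^2.$$

**Theorem 4.** *Let $\mu$ be attractive with arity $k$. For every distribution $\pi$ over subsets of $\mathcal U$, some spanning tree $\tau$ on $\mathcal U^+$ satisfies*

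$$\mathbb E_{H\sim\pi}\,\chi_\tau(H)\le2+\rho\,\mathbb E_{H\sim\pi}\,c(H).$$

We cannot simply search for a cheap set that crosses a candidate tree often, since that is a maximum cut problem. Instead we train the tree against its own leaders. These are the only sets that affect $\Phi(0)$.

For later use, we allow an efficient transformation of trees $\tau\mapsto\tau'$ satisfying $\chi_{\tau'}(H)\le\kappa\chi_\tau(H)$ for all $H$, where $\kappa\ge1$. For Theorem 1 it is the identity and $\kappa=1$.

**Algorithm 2.** Set $L=3\sqrt{\kappa\rho}$ and $K=\lceil n^3\ln n\rceil$. Run exponential weights over all spanning trees on $\mathcal U^+$. For $i=1,\ldots,K$:

1. Draw $\tau_i$ from the current distribution $P_i$, and draw tree noise $\gamma_i$ on $\tau_i'$.
2. Find the set $H_i$ maximizing $\gamma_i(H)-Lf(H)$.
3. Charge each tree $\tau$ the loss $\chi_\tau(H_i)$.

Output $\tau_i'$ for a uniformly random $i$.

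The losses are sums over edges, so each $P_i$ has the product form of fact 3 and the algorithm is efficient. We rerun it from scratch whenever Algorithm 1 needs a tree. It thus defines a single fixed distribution over trees.

**Lemma 4.** *For this distribution and this value of $L$, we have $\Phi(0)\le\sqrt\kappa$.*

*Proof.* Let $\lambda=1/\sqrt{\kappa\rho}$, so that $\lambda L=3$. Let $\bar\chi_i(H)=\mathbb E_{\tau\sim P_i}\chi_\tau(H)$. Condition on the iterations before $i$, and fix $H$. Since $\mathbb Ee^{\pm\lambda g_v}=(1-\lambda^2)^{-1}$ and $(1-\lambda^2)^\kappa\ge1-1/\rho$,

$$\mathbb E\big[e^{\lambda\gamma_i(H)}\mid\tau_i\big]\le(1-\lambda^2)^{-\kappa\chi_{\tau_i}(H)}\le(1+2/\rho)^{\chi_{\tau_i}(H)}.$$

Expand the last expression over sets of separated pairs and apply fact 3. This gives

$$\mathbb Ee^{\lambda\gamma_i(H)}\le\prod_{e\text{ separated by }H}\Big(1+\tfrac2\rho\Pr[e\in\tau_i]\Big)\le e^{2\bar\chi_i(H)/\rho}.$$

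Because $\sum_He^{-c(H)}=1$, it follows that

$$\mathbb E\sum_H\exp\Big(\lambda\gamma_i(H)-\tfrac2\rho\bar\chi_i(H)-c(H)\Big)\le1.$$

Keep only the term $H=H_i$ and apply Jensen's inequality:

$$\lambda\,\mathbb E\gamma_i(H_i)\le\tfrac2\rho\,\mathbb E\bar\chi_i(H_i)+\mathbb Ec(H_i).\tag{5}$$

There are at most $n^n$ trees, so by fact 2 the average regret of exponential weights is at most $1$. Apply Theorem 4 to the empirical distribution of $H_1,\ldots,H_K$. On every run we get

$$\frac1K\sum_i\bar\chi_i(H_i)\le3+\frac\rho K\sum_ic(H_i).$$

Averaging (5) over $i$ and substituting,

$$\lambda\Phi(0)=\frac1K\sum_i\mathbb E\big[\lambda\gamma_i(H_i)-3c(H_i)\big]\le\frac6\rho.$$

Hence $\Phi(0)\le6\sqrt{\kappa/\rho}\le\sqrt\kappa$. ∎

### 2.4 Improving the algorithm: discounting dishonest rounds

Inequality (4) charges $a^2$ even when the user is almost certainly outside the leader. To discount such rounds we want a charge proportional to $z_u(\theta)$. We get one by making the tree shallow.

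Let $D=\lceil\log_2n\rceil$. List the vertices of $\tau$ in depth-first order as $v_0=\bot,v_1,\ldots,v_{n-1}$. In $\tau'$, let the parent of $v_i$ be $v_{i^-}$, where $i^-$ is $i$ with its lowest nonzero bit cleared.

**Lemma 5.** *This transformation satisfies $\chi_{\tau'}\le2D\chi_\tau$. With noise on $\tau'$, for every real $a$,*

$$D\big(\Phi(\theta+ae_u)-\Phi(\theta)\big)\le z_u(\theta)\,(e^{Da}-1).$$

*Proof.* A depth-first traversal uses each edge at most twice, so $H$ separates at most $2\chi_\tau(H)$ consecutive pairs in the list. If $H$ separates $v_i$ from its new parent, it separates some pair $v_{l-1},v_l$ with $l\in(i^-,i]$. These intervals have at most $D$ distinct lengths, and intervals of equal length are disjoint. This proves the first claim.

The tree $\tau'$ has depth at most $D$. By telescoping, adding $b$ to $\theta_u$ has the same effect as adding $b$ to each noise variable on the path from $u$ to the root. This changes their joint density by a factor between $e^{-D|b|}$ and $e^{D|b|}$. So $z_u(\theta+be_u)$ is at most $e^{Db}z_u(\theta)$ for $b\ge0$, and at least $e^{Db}z_u(\theta)$ for $b\le0$. Now apply (2). ∎

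### 2.5 Putting it all together

*Proof of Theorem 1.* Run Algorithm 1 with trees from Algorithm 2, taking $\kappa=1$. Then $L=54\ln(k+2)$, and Lemmas 3 and 4 give the result. ∎

*Proof of Theorem 2.* Use the shallow trees, so $\kappa=2D$. Again drop $x$ and $j$ from the notation. Replace the increment in step 4 of Algorithm 1 by

$$a_t=\tfrac1D\ln(1+b_t),\qquad b_t=\eta r_t-\eta^2r_t^2.$$

By Lemma 5, round $t$ increases $D\Phi$ by at most

$$z_tb_t\le\eta z_tr_t-\eta^2z_t^2r_t^2\le\ln(1+\eta z_tr_t).$$

Also $|b_t|\le\frac54|\eta r_t|\le\frac12$, so $Da_t\ge b_t-b_t^2\ge\eta r_t-3\eta^2r_t^2$. Combining (1) with Lemmas 2 and 4,

$$\eta R(H,x)-3\eta^2V(H,x)\le DLc(H)+D\sqrt{2D}+B_j=O(A).$$

Since $V(H,x)\le4T$, the grid contains a rate within a constant factor of $\min\{1,\sqrt{A/V(H,x)}\}$. That rate gives the claimed bound. ∎

Polynomially many bits of precision suffice for both algorithms. As a function of a single $g_v$, the best scores with slopes $-1,0,1$ form at most three lines. Two of them lie within $\varepsilon$ of each other with probability $O(\varepsilon)$. Distinct sets differ in some slope, so the leader wins by at least $\varepsilon$ except with probability $O(N\varepsilon)$.

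### 2.6 Competing with general priors

*Proof of Theorem 3(a).* Identify the ordered set $Q$ with $\{0,\ldots,q-1\}$. Encode an assignment $s$ as the set $\{(u,i):1\le i\le s_u\}$, and call such sets *valid*. For any $S\subseteq\mathcal U\times\{1,\ldots,q-1\}$, let $\bar S$ be its smallest valid superset.

By adding zero terms, assume every user appears in some term of $F$. Replace each term $\phi$ by

$$\phi(\bar S)+\Lambda\big(|\bar S|-|S|\big),$$

where the sizes count only pairs belonging to that term's users. Choose $\Lambda\ge qN$ larger than $\max\phi-\min\phi$ for every term.

The function $\phi+\Lambda|\cdot|$ is monotone and submodular on valid sets. Moreover $\overline{S\cup S'}=\bar S\cup\bar S'$ and $\overline{S\cap S'}\subseteq\bar S\cap\bar S'$. So the new term is submodular, with arity $O_\Gamma(1)$. Each invalid set has weight at most $e^{-qN}$ times the original partition function, so the partition function at most doubles. The encoding of $s$ therefore costs at most $\ln1/\mu(s)+\ln2$.

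Draw trees using Algorithm 2 for this attractive prior, but in Algorithm 1 maximize only over valid sets. This can only decrease $\Phi(0)$. It preserves Lemma 1, and it preserves (1) for valid sets.

Keep one specialist for each triple $(x,j,a)$ with $a\in Q$, dividing the initial weights by $q$. Its value $z_t$ is the probability that its leader gives $u_t$ the type $a$. Its update adds $\eta_jr_t(x)$ to the score of every assignment with $s_{u_t}=a$. Since

$$1[s_u=a]=1[s_u\ge a]-1[s_u\ge a+1],$$

this changes at most two coordinates of $\theta$, apart from a constant added to all scores. By Lemma 1, inequality (4) holds with its quadratic term doubled. The proofs of Lemmas 2 and 3 now apply with $qM$ in place of $M$. ∎

For the converse we use a known classification. *If $\Gamma$ is not orderable, there are types $a\ne b$ and a $\Gamma$-energy $G(s_1,s_2,w)$, with auxiliary variables $w$, such that $\phi(s_1,s_2)=\min_wG(s_1,s_2,w)$ satisfies*

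$$\phi(a,a)+\phi(b,b)>\phi(a,b)+\phi(b,a).\tag{6}$$

Indeed, Kolmogorov and Živný [6] show that a finite-valued family with no such "soft self-loop" admits a symmetric tournament pair multimorphism. By [7], it is then submodular in some total order. For two types, (6) follows directly by pinning all but two arguments of a non-submodular function.

*Proof of Theorem 3(b).* Call the two types in (6) $0$ and $1$. Add small single-variable terms to $G$ so that the minimizing $w$ is always unique and (6) still holds. On $\{0,1\}^2$, the function $\phi$ is a positive multiple of $s_1s_2$ plus single-variable terms. We can therefore express

$$s_1s_2+2s_1s_3+2s_2s_3-2s_1-2s_2-3s_3+3,$$

which is zero if $s_3=\operatorname{NAND}(s_1,s_2)$ and positive otherwise. Penalize all other types for $s_1,s_2,s_3$. We obtain a $\Gamma$-energy of constant size that vanishes on exactly four assignments, one for each row of the NAND table, and is positive elsewhere.

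One-way functions give a pseudorandom generator [24]. By iterating a one-bit stretch, we can expand $d$ bits to $T=d^h$ bits with a NAND circuit of size $Td^{O(1)}$, where the $O(1)$ does not depend on $h$. Add one more input bit, the *mask*, and XOR it into every output.

Create a user for every wire and a gadget for every gate, so that $N\le Td^{O(1)}$. Scale the energy so that each assignment other than a correct evaluation has energy at least $|Q|N$. These assignments have total weight at most $1$. Each of the $2^{d+1}$ correct evaluations $s$ thus has $\ln1/\mu(s)\le d+2$. For a large enough constant $h$, the regret promised in (b) is $o(T)$ for all of them.

Given a string $y\in\{0,1\}^T$, run the supposed algorithm with experts $\{0,1\}$. In round $t$ present the user for output wire $t$. Give expert $y_t$ loss $-1$ and the other expert loss $+1$.

Suppose $y$ comes from the generator. In the evaluation with mask $0$, the users of type $1$ appear exactly in the rounds with $y_t=1$. With mask $1$, they appear exactly in the rounds with $y_t=0$. Adding the two regret guarantees gives $\sum_t\ell_t(p_t)\le-T+o(T)$ with probability at least $2/3$.

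If instead $y$ is uniform, this sum is a martingale with increments in $[-1,1]$. It falls below $-T/2$ with probability at most $e^{-T/8}$. We have distinguished the generator from random in polynomial time, a contradiction. ∎

## 3 Open questions

- **Unbounded arity.** Can the factor $\log k$ be removed from Theorem 1? We do not know whether a constant factor is possible for every submodular energy.
- **Dishonest rounds.** Theorem 2 multiplies the cost by an additional $\log^{3/2}N$. A constant-factor version would seem to require a multiplicative analogue of Lemma 1.
- **Running time.** Our polynomial is large. For graphical priors, can the leaders be maintained with a few incremental minimum cut computations per expert and round?

## A Finding a short tree

We prove Theorem 4 by randomly perturbing the marginals of $\pi$ and rounding them at a threshold. The resulting set is no more costly on average than a sample from $\pi$. Its entropy, however, grows with the length of the shortest spanning tree, and entropy cannot exceed expected cost.

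Fix a submodular term $\phi$ of $f$. Let $W$ consist of its users together with $\bot$ and $\top$, so $|W|\le m:=k+2$. When working with $\phi$ we restrict all vectors to $W$. On the cone

$$\mathcal C=\{y\in\mathbb R^W:\ y_\bot\le y_v\le y_\top\text{ for all }v\in W\},$$

define the Lovász extension

$$\hat\phi(y)=\int_{y_\bot}^{y_\top}\phi\big(\{u\in W\cap\mathcal U:y_u>t\}\big)\,dt.$$

The cone is closed under sums, $\vee$, $\wedge$ and adding constants. We have $\hat\phi(1_H)=\phi(H)$, and adding a constant to $y$ does not change $\hat\phi(y)$. The extension is positively homogeneous and convex [25], hence subadditive. It also satisfies

$$\hat\phi(y\vee y')+\hat\phi(y\wedge y')\le\hat\phi(y)+\hat\phi(y').\tag{7}$$

To see this, compare the level sets of $y$ and $y'$ at each $t$. If both contain $\top$ and omit $\bot$, apply submodularity. Otherwise one of them is $\emptyset$ or $W$, and their union and intersection are the same two sets.

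**Lemma 6.** *Let $y=\sum_{i=1}^r1_{H_i}$. Partition $W$ into cells, with two vertices in the same cell if no $H_i$ separates them. Let $S$ be a union of cells, with indicator vector $e_S\in\{0,1\}^W$. Then $y\pm\frac12e_S\in\mathcal C$, and*

$$\hat\phi\big(y+\tfrac12e_S\big)+\hat\phi\big(y-\tfrac12e_S\big)\le2\sum_i\phi(H_i).$$

*Proof.* Let $\xi\in\{0,1\}^W$ assign an independent fair bit to each cell. We first show by induction on $r$ that $y+\xi$ always lies in $\mathcal C$ and that

$$\mathbb E\,\hat\phi(y+\xi)\le\sum_i\phi(H_i).\tag{8}$$

For $r=0$ the vector is constant and both sides vanish.

For the inductive step put $h=1_{H_{r+1}}$, and let $\xi,\xi'$ be independent copies for the first $r$ sets. Let $\xi^1$ agree with $\xi$ where $h=1$ and with $\xi'$ where $h=0$. Define $\xi^2$ the other way around. Each of $\xi^1,\xi^2$ assigns independent fair bits to the new cells. Checking the cases $h=0$ and $h=1$ gives

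$$\begin{aligned}(y+\xi+2h)\vee(y+\xi'+1)&=y+h+\xi^1+1,\\(y+\xi+2h)\wedge(y+\xi'+1)&=y+h+\xi^2.\end{aligned}$$

So the new vectors lie in $\mathcal C$. By (7) and subadditivity,

$$\hat\phi(y+h+\xi^1)+\hat\phi(y+h+\xi^2)\le\hat\phi(y+\xi)+\hat\phi(y+\xi')+2\phi(H_{r+1}).$$

Taking expectations completes the induction.

Now let $\tilde\xi$ be $\xi$ with its bits flipped on $S$. It has the same distribution as $\xi$, and

$$\mathbb E[\xi\vee\tilde\xi]=\tfrac12+\tfrac12e_S,\qquad\mathbb E[\xi\wedge\tilde\xi]=\tfrac12-\tfrac12e_S.$$

Apply (7) to $y+\xi$ and $y+\tilde\xi$, and take expectations. Jensen's inequality and (8) give the lemma. ∎

**Lemma 7.** *Let $\nu$ be a finite nonnegative measure on sets, and let $y=\sum_H\nu(H)1_H$. Let $\zeta\in\{-1,0,1\}^W$. Suppose that whenever $\zeta_u\ne\zeta_v$, the sets separating $u$ and $v$ have measure at least $\alpha>0$. Then for $a=\alpha/(12\ln m)$ we have $y\pm a\zeta\in\mathcal C$ and*

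$$\hat\phi(y+a\zeta)+\hat\phi(y-a\zeta)\le2\sum_H\nu(H)\phi(H).$$

*Proof.* If $\zeta$ is constant this is subadditivity. Otherwise, let $|\nu|$ be the total mass and $p=\alpha/|\nu|\le1$. Draw independent sets $H_1,H_2,\ldots$ from $\nu/|\nu|$. Stop at the first time $r$ when every pair with $\zeta_u\ne\zeta_v$ has been separated. A union bound gives $\Pr[r>i]\le\frac12m^2e^{-pi}$. Since $m\ge4$,

$$\mathbb Er\le1+\frac{\ln(m^2/2)+1}p\le\frac{3\ln m}p.$$

The sets $\{\zeta=1\}$ and $\{\zeta=-1\}$ are unions of cells. Apply Lemma 6 to each of them and average. With $Y=\sum_{i\le r}1_{H_i}$, convexity gives $Y\pm\zeta/4\in\mathcal C$ and

$$\hat\phi(Y+\zeta/4)+\hat\phi(Y-\zeta/4)\le2\sum_{i\le r}\phi(H_i).$$

Put $\beta=\mathbb Er/|\nu|\le3\ln m/\alpha$. By Wald's identity, $\mathbb EY=\beta y$ and the right side has expectation $2\beta\sum_H\nu(H)\phi(H)$. Apply Jensen's inequality and divide by $\beta$. This proves the claim with $1/(4\beta)\ge a$ in place of $a$. The left side of the claim is even and convex in $a$, and $\mathcal C$ is convex, so the claim holds for $a$ as well. ∎

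**Theorem 4 (restated).** *For every distribution $\pi$, some spanning tree $\tau$ satisfies $\mathbb E_\pi\chi_\tau\le2+\rho\,\mathbb E_\pi c$.*

*Proof.* Let $d(u,v)$ be the probability that $H\sim\pi$ separates $u$ and $v$. Then $\mathbb E_\pi\chi_\tau$ is the length of $\tau$ under $d$.

*Step 1: the length of the shortest tree.* Let $\alpha_j=4^{-j}$ for $1\le j\le J$, where $4^J\ge N$. At scale $j$, form the graph on $\mathcal U^+$ that joins $\bot$ to $\top$ and joins all pairs with $d(u,v)<\alpha_j$. Call a component *free* if it does not contain $\bot$. Let $n_j$ be the number of free components.

Start with the edge $\bot\top$, of length $1$, and complete it to a tree $\tau$ by Kruskal's algorithm. Exactly $n_j$ of the added edges have length at least $\alpha_j$. Integrating the number of added edges longer than $t$ over $t\in[0,1]$ gives

$$\mathbb E_\pi\chi_\tau\le1+N\alpha_J+\sum_j(4\alpha_j-\alpha_j)n_j\le2+3\sum_j\alpha_jn_j.\tag{9}$$

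Give each free component $P$ at each scale $j$ an independent uniform sign $\sigma_{j,P}$. Let $\zeta_j$ equal $\sigma_{j,P}$ on each such $P$, and $0$ on the remaining component. Define

$$\varepsilon=\frac1{96\ln^2m},\qquad y=\mathbb E_\pi1_H+\varepsilon\sum_j\alpha_j\zeta_j,\qquad S_t=\{u\in\mathcal U:y_u>t\}.$$

Note that $y_\bot=0$ and $y_\top=1$.

*Step 2: the rounded sets are cheap.* We claim that $y$ always lies in $[0,1]^{\mathcal U^+}$ and that

$$\int_0^1\mathbb E\,c(S_t)\,dt\le\mathbb E_\pi c.\tag{10}$$

Fix a term $\phi$ with vertex set $W$. We will divide $\pi$ among the scales. For $H$ in the support of $\pi$, let $\Delta(H)>0$ be the least value of $d(u,v)$ over pairs in $W$ that $H$ separates. Define

$$\omega_j(H)=\min\Big\{1,\frac{\alpha_j}{\Delta(H)}\Big\}\cdot1\big[\alpha_j\le m^2\Delta(H)\big],\qquad\nu_j(H)=\frac{\pi(H)\,\omega_j(H)}{4\ln m}.$$

The scales with $\alpha_j\le\Delta(H)$ contribute at most $4/3$ to $\sum_j\omega_j(H)$. At most $\log_2m+1$ other scales contribute. So $\sum_j\omega_j(H)\le4\ln m$, and the remainder $\nu_0=\pi-\sum_j\nu_j$ is nonnegative.

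Suppose $u,v\in W$ and $\zeta_j(u)\ne\zeta_j(v)$. Then $d(u,v)\ge\alpha_j$. By a union bound over pairs in $W$, the sets with $\Delta(H)<\alpha_j/m^2$ have probability at most $\alpha_j/2$. Every other set in the support that separates $u$ and $v$ has $\omega_j(H)\ge\alpha_j/d(u,v)$. The sets separating $u$ and $v$ therefore have $\nu_j$-measure at least

$$\frac1{4\ln m}\cdot\frac{\alpha_j}{d(u,v)}\cdot\Big(d(u,v)-\frac{\alpha_j}2\Big)\ge\frac{\alpha_j}{8\ln m}.$$

Thus Lemma 7 applies to $\nu_j$ and $\zeta_j$ with $a=\varepsilon\alpha_j$. It also applies to $\nu_0$ with $\zeta=0$. Let $y'$ be the vector defined like $y$ but with every sign reversed. Adding these conclusions and using subadditivity, we get $y,y'\in\mathcal C$ and

$$\hat\phi(y)+\hat\phi(y')\le2\,\mathbb E_\pi\phi.$$

Since $y$ and $y'$ have the same distribution, $\mathbb E\hat\phi(y)\le\mathbb E_\pi\phi$. We may assume every user appears in some term, so all coordinates of $y$ lie in $[0,1]$. Summing over the terms and adding $\ln Z$ proves (10).

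*Step 3: the rounded sets have high entropy.* Fix $t$. By Gibbs' inequality, $\mathbb Ec(S_t)$ is at least the entropy of $S_t$, and hence at least its mutual information with the signs. Write $\sigma_{<j}$ for the signs at scales before $j$. The chain rule and the independence of the signs give

$$\mathbb E\,c(S_t)\ge\sum_j\sum_PI\big(S_t;\sigma_{j,P}\mid\sigma_{<j}\big).\tag{11}$$

Fix $j$, a free component $P$, a user $u\in P$, and the values of $\sigma_{<j}$. Then

$$y_u=b+\varepsilon\alpha_j\sigma_{j,P}+e,$$

where $b$ is fixed and the finer scales contribute $|e|<\varepsilon\alpha_j/3$. Whenever $|t-b|\le\frac23\varepsilon\alpha_j$, we have $u\in S_t$ if and only if $\sigma_{j,P}=1$. For these $t$, the set $S_t$ reveals the sign and the information is $\ln2$. This interval lies inside $[0,1]$, because $y_u\in[0,1]$ for both values of the sign.

Averaging over $\sigma_{<j}$, each summand of (11) integrates over $t\in[0,1]$ to at least $\frac43\varepsilon\alpha_j\ln2$. Together with (10), this gives

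$$\frac{4\varepsilon\ln2}3\sum_j\alpha_jn_j\le\mathbb E_\pi c.$$

Substituting into (9),

$$\mathbb E_\pi\chi_\tau\le2+\frac{216\ln^2m}{\ln2}\,\mathbb E_\pi c\le2+\rho\,\mathbb E_\pi c.\qquad∎$$
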